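# Transportability of Soft Interventions with Specified Policies: A Complete Algorithm and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments often follow protocols that rule some treatments out, and their results are then used to evaluate one particular new protocol elsewhere. The completeness theorem of Correa and Bareinboim (2020) for soft transportability considers only which variables each policy sets and reads. For given policies, their algorithm can return an undefined formula, and it can reject an effect that is computable. We study transportability when every source and target policy is a given table, zeros allowed, over given finite state spaces. First, we develop an algorithm that is sound and complete under a condition on where the zeros occur. The condition holds on every diagram if the source policies are strictly positive, and for all policies if every C-component is a bidirected clique. The algorithm runs in polynomial time on each fixed diagram. When all mechanisms are noisy, it also decides whether the particular data at hand determine the effect. Second, we prove that the unrestricted problem is $\forall\mathbb R$-complete on a five-variable diagram. Together these results classify every confounding graph as polynomial-time or $\forall\mathbb R$-complete. As a corollary, we recover the earlier completeness theorem in a stronger form.

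## 1 Introduction

Much of the evidence about sequential decisions is collected under rules. A hospital withholds a drug from patients with a certain marker, and a deployed agent takes the action that its controller prescribes. Whoever reuses such records typically knows these rules and has a definite new rule in mind. The question is whether the records determine the effect of that rule in the population of interest.

Questions of this kind belong to the theory of *transportability* [14]. Complete algorithms for atomic interventions were given in [1, 12]. Building on work on dynamic plans [20] and the $\sigma$-calculus [2], Correa and Bareinboim [3] extended them to soft interventions. Their main result, Theorem 3, states that an effect is transportable exactly when their algorithm $\sigma$-TR returns a formula. Kivva et al. [9, 10] later showed that results of this type need positivity, and proved completeness under it for atomic queries whose inputs are entire interventional tables.

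These criteria do not inspect the entries of a policy. Shpitser and Sherman [19] observed that completeness can fail once the target policy is restricted. On the input side, Hwang et al. [8] give sufficient conditions for identification under weakened positivity, and Narita et al. [13] use deterministic logs under further assumptions on the outcome. The do-calculus is now known to be incomplete when studies record different variables [11], and hardness is known for context-specific independences [22] and for linear models [5]. We know of no completeness result for specified source policies with zeros, even when every study records every variable, as we assume here.

As an illustration, let a binary marker $W$ share a hidden cause with recovery $Y$, and let $X$ be a choice between two drugs. The diagram is $X\to Y\leftrightarrow W$. The target hospital $\pi^*$ follows the rule $X:=W$ and wants to evaluate $X:=1-W$. Here $\sigma$-TR returns $\sum_w P^*(w)P^*(y\mid w,X=1-w)$, which conditions on impossible events. In fact the effect is not transportable, since the data are silent about $Y$ when $X\ne W$. Now suppose that a second hospital $\pi^1$, where the mechanism of $W$ differs, randomizes $X$. The output of $\sigma$-TR does not change, but

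$$P^*(y;X:=1-W)=\underbrace{P^1(y\mid X=0)+P^1(y\mid X=1)}_{\text{trial in }\pi^1}-\underbrace{P^*(y;X:=W)}_{\text{records of }\pi^*}.\tag{1}$$

The subtraction resembles the one that identifies the effect of a binary treatment on the treated [18]. Our aim is to determine everything that can be obtained by combining such incomplete tables. We make four contributions.

1. **Free coordinates.** We give coordinates for all interventional distributions in all domains, and show that they vary freely around every noisy model (Thm. 1).
2. **Complete algorithm.** We decide transportability for specified source and target policies under a condition on the zeros of the source policies (Thm. 2).
3. **Strengthening of the earlier theorem.** With strictly positive source policies, a failure of $\sigma$-TR implies non-transportability on any finite state spaces, for almost every target policy and almost all data (Cor. 1).
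4. **Dichotomy.** With unrestricted policies, the problem is polynomial-time if the confounding graph is a disjoint union of cliques, and $\forall\mathbb R$-complete otherwise (Thm. 3, Cor. 2).

**Preliminaries.** A diagram $\mathcal G$ on $\mathbf V$ has acyclic directed edges and bidirected edges. Each variable has a given finite state space with at least two values, one of which is called $0$. We write $v_V$ for the value of $V$ in an assignment $\mathbf v$, and $\mathbf v^{V\leftarrow a}$ for the result of changing it to $a$. The set $Pa(\mathbf S)$ consists of $\mathbf S$ and its parents. A *sink* of $\mathbf S$ is a member with no child in $\mathbf S$. A nonempty set is *C-connected* if its own bidirected edges connect it. The maximal C-connected subsets of $\mathbf S$ are its *C-components*.

Each domain $\pi^k$ has a set $\Delta^k$ of variables whose mechanisms may differ from those of the target $\pi^*$, with $\Delta^*=\emptyset$. The *label* $\ell_k(V)$ is $k$ if $V\in\Delta^k$, and $*$ otherwise. A *model* $\mathcal M$ has independent latent variables, each read by variables that are pairwise joined by bidirected edges. It also has a kernel $p_V^\ell(\cdot\mid\mathbf{pa}_V,\mathbf u_V)$ for each variable and each of its labels. Private noise is absorbed into the kernels. As in [3], a latent variable may change its law in $\pi^k$ if all its readers lie in $\Delta^k$. We represent this by a tuple of independent copies, so that one latent law serves all domains.

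The *C-factor* of $\mathbf S$ is

$$Q^k[\mathbf S](\mathbf v)=E\prod_{V\in\mathbf S}p_V^{\ell_k(V)}(v_V\mid \mathbf{pa}_V,\mathbf U_V),\qquad Q^k[\emptyset]=1 .$$

The definition gives two standard identities [21]. If $\mathbf S'$ ranges over the C-components of $\mathbf S$ and $V$ is a sink of $\mathbf S$, then

$$Q^k[\mathbf S]=\prod_{\mathbf S'}Q^k[\mathbf S'],\qquad \sum_a Q^k[\mathbf S](\mathbf v^{V\leftarrow a})=Q^k[\mathbf S\setminus V](\mathbf v).\tag{2}$$

A model is *positive* if $Q^k[\mathbf V]>0$ for all $k$, in which case all its C-factors are positive. It is *noisy* if all its kernels are bounded away from zero. Proofs appear in the Appendix.

## 2 Transporting the Effect of a Specified Policy

A *policy* $\sigma$ on $\mathbf Z\subseteq\mathbf V$ gives each $Z\in\mathbf Z$ new observed parents and a conditional probability table $\sigma_Z$, so that the resulting diagram $\mathcal G_\sigma$ is acyclic. The tables may contain zeros, so atomic and deterministic conditional interventions are included. If $\sigma(\mathbf v)$ denotes the product of the tables, then

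$$P^k(\mathbf v;\sigma)=\sigma(\mathbf v)\,Q^k[\mathbf V\setminus\mathbf Z](\mathbf v).\tag{3}$$

A *study* $e$ consists of a domain $k_e$ and a policy $\sigma^e$ on a possibly empty set $\mathbf Z_e$. Its *support* is $\Omega_e=\{\mathbf v:\sigma^e(\mathbf v)>0\}$. The *data* of a model are the distributions $P^{k_e}(\mathbf V;\sigma^e)$ of the available studies. The query is

$$q=P^*(\mathbf y\mid\mathbf w;\sigma^*),$$

where $\sigma^*$ is a given policy on $\mathbf X$, $\mathbf Y\cap\mathbf W=\emptyset$, and some assignment in the support of $\sigma^*$ agrees with $\mathbf w$. A whole conditional distribution is handled one entry at a time. For complexity statements, the state spaces are listed explicitly and the tables are rational.

**Definition 1** (Transportability). The query is *determined at* a positive model $\mathcal M$ if every positive model with the same data gives it the same value. It is *transportable* if it is determined at every positive model.

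The entries of the target policy matter as well as those of the source policies. Take binary variables with $W_1\leftrightarrow W_2$ and $X\to Y$. Suppose observational data come from two domains with $\Delta^1=\{W_2\}$ and $\Delta^2=\{W_1\}$. If the target policy reads both markers, $\sigma$-TR fails on $Q^*[W_1,W_2]$. Yet the policy $\sigma^*_X(1\mid w_1,w_2)=(1+w_1+w_2)/4$ needs only the two marginals, so its effect on $Y$ is transportable. The effect of $X:=W_1W_2$ is not transportable, although it is determined whenever the data show that $Y$ does not depend on $X$.

To capture such distinctions, we work with single entries of C-factors.

**Definition 2** (Cells and coordinates). A *cell* is a triple $c=[\mathbf S,k,\mathbf v]$, with value $Q(c)=Q^k[\mathbf S](\mathbf v)$. Two triples are the same cell if they have the same set $\mathbf S$, the same labels on $\mathbf S$, and the same values on $Pa(\mathbf S)$. A cell is *standard* if no sink of $\mathbf S$ has value $0$. A *coordinate* is a standard cell whose set is C-connected. The vector of the values of all coordinates is denoted by $\theta(\mathcal M)$.

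If a sink $V$ has value $0$, then (2) gives

$$Q^k[\mathbf S](\mathbf v)=Q^k[\mathbf S\setminus V](\mathbf v)-\sum_{a\ne0}Q^k[\mathbf S](\mathbf v^{V\leftarrow a}).\tag{4}$$

Factorize when $\mathbf S$ is not C-connected, and apply (4) when it is. By induction on $|\mathbf S|$ and the number of zero sinks, every cell value is a polynomial in $\theta$ that does not depend on the model. Each monomial uses coordinates on pairwise disjoint subsets of $\mathbf S$. Locally, there are no further constraints.

**Theorem 1** (Free coordinates). *For every noisy model $\mathcal M$, every vector sufficiently close to $\theta(\mathcal M)$ equals $\theta(\mathcal M')$ for some noisy model $\mathcal M'$ with the same observed state spaces.*

These coordinates adapt the parameters of Evans and Richardson [7]. Evans [6] proved that the observational margin has full dimension in the nested Markov model. Theorem 1 is an analogue for all interventions and domains at once, valid at every noisy model. Its proof uses parities along a spanning tree, as the hedge construction does [17].

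## 3 A Complete Algorithm for Specified Policies

The zeros of a source policy cause difficulty when they tie a variable to the treatments of its own C-component. Call the C-components of $\mathbf V\setminus\mathbf Z_e$ the *blocks* of study $e$.

**Definition 3** (Gates). A variable $W$ is a *gate* if, for some study $e$ and block $\mathbf B\ni W$, the projection of $\Omega_e$ on $Pa(\mathbf B)$ is not closed under changing the value of $W$. Let $\Gamma$ be the set of gates. An instance is *well gated* if every block of every study satisfies at least one of the following:

1. it contains at most one member of $\Gamma$;
2. each of its members of $\Gamma$ has a bidirected edge to every other variable of the block.

Strictly positive policies create no gates, and neither do atomic ones. A variable that no source policy reads is never a gate. If every C-component of $\mathcal G$ is a clique, condition 2 always holds. The target policy is unrestricted in all cases.

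We first extract what each study reveals on its own. Let $\mathcal R_e$ be the smallest family that contains the blocks of $e$ and has the following closure property: if $\mathbf S\in\mathcal R_e$ and $V\notin\Gamma$ is a sink of $\mathbf S$, then the C-components of $\mathbf S\setminus V$ belong to $\mathcal R_e$. A cell $[\mathbf S,k_e,\mathbf v]$ with $\mathbf S\in\mathcal R_e$ and $\mathbf v\in\Omega_e$ is *exposed* by $e$. It is *reduced* if, in addition, no sink outside $\Gamma$ has value $0$.

**Lemma 1.** *In positive models, the value of every cell exposed by $e$ is computable from the distribution of $e$ by arithmetic operations with nonzero divisors. Conversely, that distribution is a polynomial function of the values of the reduced cells exposed by $e$.*

Next we combine studies. In the real vector space with the cells as a basis, let $\mathcal K$ be the span of the empty cell, all exposed cells, and all *relations*

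$$\sum_a[\mathbf S,k,\mathbf v^{V\leftarrow a}]-[\mathbf S\setminus V,k,\mathbf v],\qquad V\text{ a sink of }\mathbf S.\tag{5}$$

Extend $Q$ linearly. Relations have value zero, so the data give $Q(f)$ for every $f\in\mathcal K$. Call a cell *gate-free* if its set avoids $\Gamma$. The next lemma is the key step. It says that whatever linear combination reveals about gate-free cells comes in entire tables.

**Lemma 2** (Separation).

*(a) If a gate-free cell $[\mathbf S,k,\mathbf v]$ lies in $\mathcal K$, then so does $[\mathbf S,k,\mathbf v']$ for every $\mathbf v'$ that agrees with $\mathbf v$ outside $\mathbf S$.*

*(b) If $f\in\mathcal K$ is a combination of gate-free standard cells, then every cell with a nonzero coefficient in $f$ lies in $\mathcal K$.*

By (a), a gate-free cell $[\mathbf S,k,\mathbf v]\in\mathcal K$ supplies the distribution of a *derived study*: the atomic experiment in $\pi^k$ that fixes $\mathbf V\setminus\mathbf S$ as in $\mathbf v$. Derived studies create no gates, so Lemma 1 applies to them with the same $\Gamma$. Their reduced cells are gate-free coordinates.

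---

**Algorithm 1** Policy-TR

**Input:** a well-gated instance. **Output:** an estimand for $q$, or FAIL.

1. Compute $\Gamma$, the exposed cells and $\mathcal K$.
2. Form a derived study for each nonempty gate-free cell in $\mathcal K$. Let $\mathcal I$ be the set of reduced cells exposed by the derived studies.
3. Let $c_1,\dots,c_m$ be the reduced cells of the original studies that are not gate-free. Eliminate zero sinks by (5) to write $c_j=L_j+R_j$ modulo relations. Here $L_j$ combines standard cells that meet $\Gamma$, and $R_j$ combines gate-free standard cells.
4. Choose $J$ so that $(L_j)_{j\in J}$ is a basis of the span of all the $L_j$. Choose a set $\mathcal P$ of $|J|$ cells on which the coefficient matrix of this basis is invertible. Put $\eta=(\theta_{\mathcal I},(Q(c_j))_{j\in J})$, and let $\xi$ list the coordinates outside $\mathcal I\cup\mathcal P$.
5. Expand $N=P^*(\mathbf y,\mathbf w;\sigma^*)$ and $D=P^*(\mathbf w;\sigma^*)$ in the monomials $\xi^\mu$:
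$$N=\sum_\mu N_\mu(\eta)\,\xi^\mu,\qquad D=\sum_\mu D_\mu(\eta)\,\xi^\mu .$$
6. **If** some minor $N_\mu D_\nu-N_\nu D_\mu$ is a nonzero polynomial, **return** FAIL.
7. **Return** $\sum_\mu N_\mu(\eta)D_\mu(\eta)\big/\sum_\mu D_\mu(\eta)^2$.

---

Line 5 is justified by the following lemma, which identifies exactly the information in the data.

**Lemma 3.** *In a well-gated instance, every cell occurring in an $L_j$ is a coordinate, and $\theta\mapsto(\eta,\xi)$ is a polynomial bijection with a polynomial inverse. In positive models, $\eta$ is computable from the data, and two such models have the same data if and only if they have the same $\eta$.*

Return to the two hospitals, where $\Gamma=\{W\}$. Write $\beta_x=Q^*[Y]$ at $Y=1,X=x$, and $\gamma_x=Q^*[W,Y]$ at $W=Y=1,X=x$. The records of $\pi^*$ expose $\gamma_1$ and $\beta_0-\gamma_0$. The query for $Y=1$ is

$$\beta_1-\gamma_1+\gamma_0=\beta_0+\beta_1-\gamma_1-(\beta_0-\gamma_0).$$

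Without the trial, $\beta_0$ and $\beta_1$ belong to $\xi$ and the algorithm fails. With the trial, summing over $W$ puts their cells in $\mathcal K$, and the algorithm returns (1).

**Theorem 2** (Completeness for specified policies). *Consider a well-gated instance, with any diagram, domains, finite state spaces and target policy.*

1. *The query is transportable if and only if Policy-TR returns an estimand. That estimand is defined and correct in every positive model.*
2. *The query is determined at a noisy model $\mathcal M$ if and only if all the minors of line 6 vanish at $\eta(\mathcal M)$. If they do, line 7 gives its value. If they do not, the values compatible with the data contain an interval of positive length.*
3. *For each fixed diagram, the algorithm runs in polynomial time.*

Unless $\mathrm P=\mathrm{NP}$, the time cannot also be polynomial in the number of variables. To see this, let $X\to Y$ be the only edge, and let $do(X=0)$ be the only study. Let the target policy evaluate a Boolean circuit whose inputs are unintervened variables and whose output is $X$. The effect on $Y$ is transportable exactly when the circuit is unsatisfiable.

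When the source tables are strictly positive, a formula returned by $\sigma$-TR is valid for every target table [3]. The converse half of the earlier theorem now takes a stronger form.

**Corollary 1** (Generic completeness of $\sigma$-TR). *Suppose that all source tables are strictly positive and that $\sigma$-TR fails for a target policy with given parent sets. Fix any finite state spaces and any $\mathbf w$. There is a nonzero polynomial $\Phi(\theta,\sigma^*)$ such that $P^*(\mathbf Y\mid\mathbf w;\sigma^*)$ is not determined at $\mathcal M$ whenever $\mathcal M$ is noisy, $\sigma^*$ is strictly positive, and $\Phi(\theta(\mathcal M),\sigma^*)\ne0$.*

The proof in [3] enlarges state spaces to build one pair of counterexample models. Corollary 1 holds even for binary variables. It shows that for almost every target table, almost every point $\theta$ realized by a noisy model belongs to such a pair.

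## 4 Graphical Characterization of the Tractable Cases

We now ask whether the restriction on gates can be dropped. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the truth of existential sentences over the reals, and that $\forall\mathbb R\supseteq\mathrm{coNP}$ is the class of their complements [16]. The smallest C-component that is not a clique is a path on three variables. Let $\mathcal G_0$ be the diagram

$$X_1\to A\leftrightarrow B\leftrightarrow C\leftarrow X_2 .$$

**Theorem 3** (Unrestricted policies). *On every fixed diagram, transportability belongs to $\forall\mathbb R$. On $\mathcal G_0$ it is $\forall\mathbb R$-complete. Hardness holds with one domain, binary $X_1$ and $X_2$, two deterministic studies, and the atomic query $P^*(C\mid do(X_2=1))$.*

The two studies give the treatments in opposite orders, and each withholds the second treatment depending on the response to the first. One consequence concerns inference rules. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound calculus can certify all transportable instances on $\mathcal G_0$ by polynomial-length derivations that are checkable in polynomial time.

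**Corollary 2** (Dichotomy). *Fix an undirected graph $H$. Consider all instances whose bidirected edges form $H$, with two further unconfounded variables and arbitrary directed edges, domains, state spaces and policies. If $H$ is a disjoint union of cliques, transportability is decidable in polynomial time. Otherwise it is $\forall\mathbb R$-complete.*

A weaker question has a simple answer on all instances, by Theorem 1 and the classical Jacobian criterion. Let $F(\theta)$ be the polynomial map that gives the data.

**Proposition 1.** *Append the gradient of $q$ to the Jacobian of $F$, and compute ranks over the field of rational functions. For $\theta(\mathcal M)$ outside a proper algebraic set, the following holds. If the rank does not increase, the data of a positive model $\mathcal M$ admit finitely many values of $q$. If it increases, the data of a noisy model $\mathcal M$ admit an interval of values.*

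## 5 Conclusions

We treated soft transportability as a question about given policies, including policies that exclude some treatments. For well-gated instances, Policy-TR decides it exactly, both over all positive models and at the data of any noisy model (Thm. 2). The earlier completeness theorem describes the generic case with strictly positive source policies (Cor. 1). For unrestricted policies, disjoint unions of cliques are the only confounding graphs that avoid $\forall\mathbb R$-hardness (Cor. 2). The gate condition is sufficient for tractability, and we have not classified all patterns of gates. Continuous variables are also outside the scope of these results.

## Broader Impact

Treatments are often withheld for safety reasons, and a formula that ignores this may rely on cases that were never observed. The tests given here detect that situation. Their conclusions still depend on a correct diagram and on exact adherence to the stated protocols.

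## References

[1] E. Bareinboim and J. Pearl. Transportability from multiple environments with limited experiments: completeness results. *NeurIPS*, 2014.

[2] J. D. Correa and E. Bareinboim. A calculus for stochastic interventions: causal effect identification and surrogate experiments. *AAAI*, 2020.

[3] J. D. Correa and E. Bareinboim. General transportability of soft interventions: completeness results. *NeurIPS*, 2020.

[4] P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 26, 1998.

[5] J. Dörfler, B. van der Zander, M. Bläser and M. Liśkiewicz. On the complexity of identification in linear structural causal models. *NeurIPS*, 2024.

[6] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

[7] R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25, 2019.

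[8] I. Hwang, Y. Choe, Y. Kwon and S. Lee. On positivity condition for causal inference. *ICML*, 2024.

[9] Y. Kivva, E. Mokhtarian, J. Etesami and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.

[10] Y. Kivva, J. Etesami and N. Kiyavash. On identifiability of conditional causal effects. *UAI*, 2023.

[11] Y. Kivva, A. Novik and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

[12] S. Lee, J. D. Correa and E. Bareinboim. General transportability: synthesizing observations and experiments from heterogeneous domains. *AAAI*, 2020.

[13] Y. Narita, K. Okumura, A. Shimizu and K. Yata. Counterfactual learning with general data-generating policies. arXiv:2212.01925, 2022.

[14] J. Pearl and E. Bareinboim. Transportability of causal and statistical relations: a formal approach. *AAAI*, 2011.

[15] D. Rosset, N. Gisin and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.

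[16] M. Schaefer and D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems*, 60, 2017.

[17] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[18] I. Shpitser and J. Pearl. Effects of treatment on the treated: identification and generalization. *UAI*, 2009.

[19] I. Shpitser and E. Sherman. Identification of personalized effects associated with causal pathways. *UAI*, 2018.

[20] J. Tian. Identifying dynamic sequential plans. *UAI*, 2008.

[21] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

[22] S. Tikka, A. Hyttinen and J. Karvanen. Identifying causal effects via context-specific independence relations. *NeurIPS*, 2019.

## A Proofs for Section 2

**Proof of Theorem 1.** For each coordinate $c=[\mathbf T_c,k,\mathbf v]$, choose a bidirected spanning tree of $\mathbf T_c$. Put a new independent uniform sign on each of its edges. For $V\in\mathbf T_c$, let $s_{c,V}$ be the product of the signs at $V$, with the empty product equal to $1$. The expectation of $\prod_{V\in\mathbf E}s_{c,V}$ is $1$ if $\mathbf E$ is $\emptyset$ or $\mathbf T_c$. Otherwise it is $0$, because some tree edge has exactly one end in $\mathbf E$.

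Choose $\bar v_V\ne v_V$, taking $\bar v_V=0$ at the sinks of $\mathbf T_c$. Define

$$h^\ell_{c,V}(a\mid\mathbf{pa})=1[\ell=\ell_k(V)]\;1[\mathbf{pa}\text{ agrees with }\mathbf v]\;\big(1[a=v_V]-1[a=\bar v_V]\big).$$

Given numbers $t_c$, choose $\varepsilon_{c,V}=\pm|t_c|^{1/|\mathbf T_c|}$ with $\prod_V\varepsilon_{c,V}=t_c$. Replace each kernel by

$$p_V^\ell+\sum_{c:\,V\in\mathbf T_c}\varepsilon_{c,V}\,s_{c,V}\,h^\ell_{c,V}.$$

Each $h$ sums to zero over $a$. Hence, for small $t$, this is a noisy model for $\mathcal G$.

For a cell $c'=[\mathbf S,k',\mathbf v']$ with $\mathbf T_c\subseteq\mathbf S$, let $H_c(c')$ be the product over $V\in\mathbf T_c$ of the functions $h_{c,V}$, evaluated at the labels and values of $c'$. Expanding the product of kernels and averaging over the signs gives the new value

$$Q_t(c')=\sum_{\mathcal C}Q^{k'}\Big[\mathbf S\setminus\bigcup_{c\in\mathcal C}\mathbf T_c\Big](\mathbf v')\prod_{c\in\mathcal C}t_cH_c(c'),$$

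where $\mathcal C$ ranges over the sets of coordinates with pairwise disjoint $\mathbf T_c\subseteq\mathbf S$. The new coordinate vector is therefore a polynomial in $t$.

At $t=0$, the Jacobian entry $(c',c)$ vanishes unless $\mathbf T_c\subseteq\mathbf T_{c'}$. When the two sets are equal, the entry is $H_c(c')$. For this to be nonzero, the labels and all parent values must agree, which includes the values of all non-sinks. The sinks must then agree too, since they are nonzero in $c'$. Thus $H_c(c')=1[c=c']$. Ordered by set size, the Jacobian is triangular with unit diagonal. The inverse function theorem completes the proof. $\square$

## B Proofs for Section 3

### B.1 Single studies

**Proof of Lemma 1.** Omit the domain superscript and fix a topological order of $\mathcal G_{\sigma^e}$. We claim that if $\mathbf S\subseteq\mathbf V\setminus\mathbf Z_e$ and $Q[\mathbf S]$ is known on $\Omega_e$, then so is $Q[\mathbf S']$ for every C-component $\mathbf S'$ of $\mathbf S$.

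Let $V$ be the last member of $\mathbf S$, and take $\mathbf v\in\Omega_e$ and any value $a$. Some $\tilde{\mathbf v}\in\Omega_e$ agrees with $\mathbf v$ before $V$ and has $\tilde v_V=a$: complete the later variables in order, giving each intervened variable a value that its table allows. All of $Pa(\mathbf S)\setminus V$ precedes $V$, so $Q[\mathbf S](\mathbf v^{V\leftarrow a})=Q[\mathbf S](\tilde{\mathbf v})$ is known. Summing over $a$ gives $Q[\mathbf S\setminus V]$ on $\Omega_e$. Repeating this gives the C-factor of every initial segment of $\mathbf S$. The claim follows from the formula of Tian and Pearl [21],

$$Q[\mathbf S']=\prod_{V\in\mathbf S'}Q[\mathbf S_{\le V}]\big/Q[\mathbf S_{<V}],$$

which is obtained from (2) by telescoping.

By (3), $Q[\mathbf V\setminus\mathbf Z_e]$ is known on $\Omega_e$, so the claim gives the blocks. Every $\mathbf S\in\mathcal R_e$ lies in a block, so Definition 3 implies:

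> $(\star)$ Changing the value of $V\in\mathbf S\setminus\Gamma$ in an exposed cell on $\mathbf S$ gives a cell exposed by the same study.

We may therefore sum out any sink outside $\Gamma$ and apply the claim again. This gives all exposed cells.

For the converse, take an exposed cell that is not reduced and apply (4) at a zero sink outside $\Gamma$. The first term factorizes into exposed cells on smaller sets. By $(\star)$, the other terms are exposed, and they have fewer zero sinks. By induction, every exposed value is a polynomial in the reduced ones. Finally, the distribution of $e$ vanishes outside $\Omega_e$, and on $\Omega_e$ it is $\sigma^e$ times the product of the block factors. $\square$

### B.2 Combining studies

**Proof of Lemma 2.** (a) Fix $V\notin\Gamma$ and a permutation of its values. Define a linear map that applies the permutation to $v_V$ in the cells whose set contains $V$, and fixes all other cells. By $(\star)$, it sends exposed cells to exposed cells. It fixes every relation that sums over $V$, and it sends every other relation to a relation. Hence it preserves $\mathcal K$. Composing such maps for $V\in\mathbf S$ proves (a).

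(b) Among the cells of $f$, take $c_0=[\mathbf S_0,k_0,\mathbf v^0]$ with $|\mathbf S_0|$ largest. It suffices to show that $c_0\in\mathcal K$, since we can then subtract it and repeat. The empty cell is in $\mathcal K$, so assume $\mathbf S_0\ne\emptyset$.

For a sink $V$ of $\mathbf S_0$, let $\mathbf A_V$ be the set of ancestors of $V$ in the subgraph induced by $\mathbf S_0$, including $V$. Say that $[\mathbf S,k,\mathbf v]$ *matches at $V$* if all of the following hold:

- $V\in\mathbf S$, and its set of ancestors in the subgraph induced by $\mathbf S$ is $\mathbf A_V$;
- the labels agree with those of $c_0$ on $\mathbf A_V$;
- $\mathbf v$ agrees with $\mathbf v^0$ on $Pa(\mathbf A_V)\setminus V$.

Define a linear map $\Lambda_V$ that sends non-matching cells to zero and acts on matching cells by

$$\Lambda_V[\mathbf S,k,\mathbf v]=\big(1[v_V=v_V^0]-1[v_V=0]\big)\,[\mathbf S,k,\mathbf v^{V\leftarrow v^0_V}].$$

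We check that $\Lambda_V$ preserves $\mathcal K$. It kills the empty cell. Since $V\notin\Gamma$, it sends exposed cells to multiples of exposed cells, by $(\star)$. Now consider a relation (5) on $\mathbf S$ that sums over a sink $V'$.

- If $V\notin\mathbf S$, every term is killed.
- If $V'=V$, the last term is killed. The other terms either all fail to match, or all match and contribute $1-1=0$.
- If $V\in\mathbf S$ and $V'\ne V$, then $V'$ is not a parent of any member of $\mathbf S$. Changing or deleting $V'$ affects neither matching at $V$ nor the value $v_V$. The image is a multiple of a relation.

Apply the maps $\Lambda_V$ to $f$ successively, for all sinks $V$ of $\mathbf S_0$. They leave sets and labels unchanged and alter only the values of these sinks. A cell of $f$ that survives has a set containing $\bigcup_V\mathbf A_V=\mathbf S_0$, so its set is $\mathbf S_0$ by maximality. Its labels agree with those of $c_0$, as do its values on $Pa(\mathbf S_0)$ apart from the sinks. Each sink has value $v_V^0$ or $0$, and $0$ is excluded because the cell is standard. So only $c_0$ survives, and each map fixes it. A nonzero multiple of $c_0$ therefore lies in $\mathcal K$. $\square$

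**Proof of Lemma 3.** Let $c_j$ have set $\mathbf S$, contained in a block $\mathbf B$. If $\mathbf B$ satisfies condition 2 of Definition 3, then every subset of $\mathbf B$ that meets $\Gamma$ is C-connected. The cells of $L_j$ are then coordinates.

Otherwise $\mathbf B$ contains exactly one gate $W$. The set $\mathbf S$ is C-connected, and $W$ is the only sink that can have value $0$. Either $c_j$ is already a coordinate, or one relation rewrites it using coordinates on $\mathbf S$ and a gate-free cell on $\mathbf S\setminus W$. The further expansion of that cell is gate-free. This proves the first assertion.

We have $Q(c_j)=Q(L_j)+Q(R_j)$. The first term is linear in the coordinates that meet $\Gamma$. The second is a polynomial in the gate-free coordinates, none of which lies in $\mathcal P$. By the choice of $\mathcal P$, the equations for $j\in J$ can be solved uniquely and polynomially for $\theta_{\mathcal P}$ in terms of $(\eta,\xi)$. This proves the second assertion.

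Lemmas 1 and 2(a) compute $\eta$ from the data. It remains to recover the data from $\eta$. Every nonempty gate-free cell of $\mathcal K$ is an entry of the distribution of its derived study. By Lemma 1, its value is a polynomial in $\theta_{\mathcal I}$. This covers the gate-free reduced cells of the original studies.

For $j\notin J$, write $L_j=\sum_{i\in J}\lambda_iL_i$. Then

$$f=R_j-\sum_{i\in J}\lambda_iR_i$$

equals $c_j-\sum_i\lambda_ic_i$ modulo relations, so $f\in\mathcal K$. By Lemma 2(b), all the cells of $f$ lie in $\mathcal K$. Hence $Q(f)$ is a polynomial in $\theta_{\mathcal I}$, and $\eta$ determines $Q(c_j)=Q(f)+\sum_i\lambda_iQ(c_i)$. All reduced cells are now determined by $\eta$, and Lemma 1 gives the data. $\square$

### B.3 Completeness and running time

**Proof of Theorem 2.** Let $\mathcal M$ be positive and put $\eta_0=\eta(\mathcal M)$. By (3) and the assumption on $\mathbf w$, we have $D>0$ in every positive model. In particular, the vector $(D_\mu(\eta_0))_\mu$ is nonzero.

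Suppose that all minors vanish at $\eta_0$. Then $N_\mu(\eta_0)=rD_\mu(\eta_0)$ for all $\mu$, where $r$ is the number in line 7. By Lemma 3, every positive model with the same data has $\eta=\eta_0$, and hence $q=r$.

Suppose instead that some minor is nonzero at $\eta_0$ and that $\mathcal M$ is noisy. By Theorem 1 and Lemma 3, every $(\eta_0,\xi)$ with $\xi$ in a small ball around $\xi(\mathcal M)$ comes from a noisy model with the same data. If $N/D$ were a constant $r$ on this ball, then $N(\eta_0,\cdot)=rD(\eta_0,\cdot)$ as polynomials, and all minors would vanish at $\eta_0$. So the continuous function $N/D$ takes an interval of values. This proves part 2.

The model with uniform kernels is noisy, so the vectors $\eta$ of noisy models contain an open set. A minor that is not the zero polynomial is therefore nonzero at some noisy model. Part 1 follows from the two preceding paragraphs.

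For part 3, fix $\mathcal G$. The numbers of cells, relations and derived studies are polynomial in the input size. All recursions have depth bounded in terms of $\mathcal G$, and lines 1–4 otherwise require only Gaussian elimination over the rationals. The polynomials $N$ and $D$ have degree at most $|\mathbf V|^2$ in polynomially many variables. They and their minors can therefore be expanded in polynomial time. $\square$

### B.4 Generic policies

**Proof of Corollary 1.** We first recall the relevant objects from [3, Thm. 2 and Alg. 1]. Restrict $\mathcal G_{\sigma^*}$ to the ancestors of $\mathbf Y\cup\mathbf W$, and delete the edges out of $\mathbf W$. Let $\mathbf A$ consist of the vertices joined to $\mathbf Y$ by a path of any kind in this graph. The factors outside $\mathbf A$ cancel in the conditional probability, so the effect equals $n_{\mathbf y}/d$, where

$$n_{\mathbf y}=\sum_{\mathbf a\setminus(\mathbf y\cup\mathbf w)}Q^*[\mathbf A\setminus\mathbf X]\prod_{X\in\mathbf A\cap\mathbf X}\sigma^*_X,\qquad d=\sum_{\mathbf y}n_{\mathbf y}.$$

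Failure of $\sigma$-TR gives a C-component $\mathbf T$ of $\mathbf A\setminus\mathbf X$ such that, for each study $e$, one of the following holds:

- $\mathbf T$ meets $\Delta^{k_e}\cup\mathbf Z_e$;
- some block contains a C-connected set $\mathbf T'\supsetneq\mathbf T$, all of whose members are ancestors of $\mathbf T$ within $\mathbf T'$.

In the second case, no member of $\mathbf T'\setminus\mathbf T$ is a sink of a set containing $\mathbf T'$. By induction, every member of $\mathcal R_e$ that contains $\mathbf T$ contains $\mathbf T'$. In both cases, then, no cell on $\mathbf T$ with target labels is exposed. Since $\Gamma=\emptyset$, all reduced cells are coordinates. By Lemma 1, the data do not involve the target-labelled coordinates $\theta_{\mathbf T}$.

It suffices to show that some $n_{\mathbf y}/d$ depends on $\theta_{\mathbf T}$. We can then take $\Phi$ to be the numerator of a nonzero partial derivative, and vary that coordinate using Theorem 1.

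Add a binary child $O$ of all the members of $\mathbf Y$, with indeterminate table $g_{\mathbf y}=P(O=0\mid\mathbf y)$. Treat $O=0$ as further evidence, and put $n=\sum_{\mathbf y}g_{\mathbf y}n_{\mathbf y}$. Let $\mathcal H$ be the resulting graph on $\mathbf A\cup\{O\}$. It is connected when both kinds of edges are used, and its sinks are exactly the evidence vertices. Regard the free entries of the policy tables and of $g$ as coordinates on singletons. Name two values of each vertex *even* and *odd*, taking evidence values to be even. Count all remaining values as even.

*Step 1: $n$ involves a coordinate on every C-component $\mathbf S$ of $\mathcal H$.* Choose one child of each non-sink, which gives a forest rooted at the evidence vertices. Let $p_V^+$ be the deterministic kernel that outputs the sum of the parities of the forest parents of $V$. Let $p_V^-$ output the opposite parity.

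Start from the unconfounded model with kernels $p^+$, and add $\prod_{V\in\mathbf S}(p_V^+-p_V^-)$ to the table of $\mathbf S$. This function sums to zero over each sink of $\mathbf S$. By (4), the addition is achieved by changing only the coordinates on $\mathbf S$ itself, and the other components are unaffected. The change in $n$ is

$$\sum_{\mathbf E\subseteq\mathbf S}(-1)^{|\mathbf E|}\;1[\text{every tree contains an even number of members of }\mathbf E].$$

Every nonzero term equals $1$, and $\mathbf E=\emptyset$ gives such a term. So $n$ changes.

*Step 2: $n$ is irreducible.* Suppose that $n=n_1n_2$ with both factors nonconstant. Let $\mathbf A_i$ be the union of the sets of the coordinates occurring in $n_i$. For each vertex, $n$ has total degree at most one in the coordinates whose sets contain that vertex. Degrees add under multiplication, so $\mathbf A_1$ and $\mathbf A_2$ are disjoint. By Step 1, each C-component lies in one of them. Since $\mathcal H$ is connected, some directed edge $V\to V'$ joins them.

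Take an unconfounded deterministic model in which $V$ is a constant of parity $\alpha$, and $V'$ adds $\beta\in\{0,1\}$ to the parity of $V$. Let a directed path from $V'$ to an evidence vertex copy the parity, and set all other vertices to their even values. Then $n=1[\alpha=\beta]$. However, in an unconfounded model $n_i$ depends only on the kernels in $\mathbf A_i$. So $n$ would be a function of $\alpha$ times a function of $\beta$, a contradiction.

Finally, $n$ involves $g$ and $d$ does not, so $n/d$ is in lowest terms. Its numerator involves $\theta_{\mathbf T}$ by Step 1. Hence $n/d$ depends on $\theta_{\mathbf T}$, and so does some $n_{\mathbf y}/d$. $\square$

## C Proofs for Section 4

### C.1 Proof of Theorem 3

**Membership.** We use the cardinality argument of [15]. Merge the latent variables so that there is one for each maximal bidirected clique. The vector of all cell values is the mean, over any one latent variable, of a bounded vector-valued function. By Carathéodory's theorem, that variable can be given a law supported on at most one more point than there are cells, without changing the vector. Do this for each latent variable in turn.

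For a fixed diagram, a model is now described by polynomially many reals, and each cell value is a polynomial of polynomial size in them. The existence of two positive models with equal data and different queries is thus an existential sentence of polynomial size.

**The two studies.** Let $A$ and $C$ take values in $\{0,\dots,m\}$ and $\{0,\dots,n\}$, viewed as row and column indices. Let $\mathcal B$ be a list of rectangles $b=\{a,a'\}\times\{c,c'\}$ with $a\ne a'$ and $c\ne c'$. To each, attach the basic move of contingency tables [4],

$$M_b=(e_a-e_{a'})(e_c-e_{c'})^\top .$$

Let $B$ take values in $\{0\}\cup\mathcal B$.

- Study 1 sets $X_1=1$. It sets $X_2=0$ if $A=B=0$, or if $B$ is a rectangle and $A$ is one of its rows. Otherwise it sets $X_2=1$.
- Study 2 sets $X_1=X_2=0$ if $B=0$. If $B$ is a rectangle, it sets $X_2=1$, and then sets $X_1=0$ if $C$ is one of the columns of $B$ and $X_1=1$ otherwise.

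Both policies give acyclic diagrams. A bar on a matrix will denote deletion of row $0$ and column $0$.

**Claim.** *The query is not transportable if and only if there are $p\in\mathbb R_{>0}^m$ and $d\in\mathbb R^n\setminus\{0\}$ with*

$$pd^\top\in\operatorname{span}\{\bar M_b:b\in\mathcal B\}.\tag{6}$$

Let $K(a,b,c)$ be $Q[A,B,C]$ at $X_1=X_2=1$. By (2), $\sum_bK(a,b,c)=p_ar_c$, where $p$ is the law of $A$ under $do(X_1=1)$ and $r$ is the query. Study 1 reveals all the sums $\sum_cK(a,b,c)$, and hence $p$. It also reveals the entries of $K$ at which it sets $X_2=1$. For $b\ne0$, Study 2 reveals the sums $\sum_aK(a,b,c)$ and the entries at which it sets $X_1=1$.

Take two positive models with equal data and $d=r'-r\ne0$. In a slice $b\ne0$, the difference $K'-K$ is supported on the rectangle $b$ and has zero row and column sums. It is therefore a multiple of $M_b$. In the slice $b=0$, it is supported on row $0$. Summing over $b$ and deleting row and column $0$ gives (6). The truncated $d$ is nonzero because the entries of $d$ sum to zero.

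Conversely, suppose that $pd^\top=\sum_bt_b\bar M_b$. After scaling $p$ and $t$, extend $p$ to a positive probability vector, and extend $d$ to a vector with sum zero. The matrix

$$E=pd^\top-\sum_bt_bM_b$$

has zero row sums and vanishes outside row $0$ and column $0$. It is therefore supported on row $0$.

Let $K$ be the product of $p$ with uniform laws for $B$ and $C$. Obtain $K'$ by adding $\epsilon t_bM_b$ to each slice $b\ne0$ and $\epsilon E$ to the slice $0$. For small $\epsilon>0$, both tables are positive distributions. Their $(A,C)$-margins are $pr^\top$ and $p(r+\epsilon d)^\top$, with $r$ uniform.

Realize each table as follows. Draw independent latent variables $U_1$ and $U_2$ from its two margins, and draw $B$ from its conditional law given $(a,c)=(U_1,U_2)$. Set $A=U_1$ if $X_1=1$, and $C=U_2$ if $X_2=1$. Otherwise let the respective variable be independent uniform noise. Let $X_1$ and $X_2$ be fair coins in the absence of intervention.

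Both models are positive. Every probability in either study is one of four kinds:

- an entry at which $K$ and $K'$ agree;
- a constant times a row sum of a slice;
- a constant times a column sum of a slice $b\ne0$;
- a constant times the total of the slice $0$.

All of these agree in the two models, while the queries differ. This proves the claim.

**Encoding constraints.** We encode two kinds of constraints on $d$, giving each constraint its own new rows.

*(L) $\sum_{c\in I}d_c=0$.* Use one row $a$. Include $\{a,0\}\times\{c,0\}$ for each nonzero $c\notin I$, and $\{a,0\}\times\{c,c'\}$ for all distinct $c,c'\in I$. The truncated moves span the row vectors whose entries on $I$ sum to zero. Since $p_a>0$, condition (6) on this row is exactly (L).

*(P) For some $\lambda>0$, $d_{c}=\lambda d_{c'}$ for every pair $(c,c')$ in a given list of disjoint pairs of distinct columns.* Use two rows $a,a'$. For each listed pair, include $\{a,a'\}\times\{c,c'\}$ and mark the entries $(a,c)$ and $(a',c')$. For each unmarked entry $(i,j)$ of these two rows with $j\ne0$, include $\{i,0\}\times\{j,0\}$. The truncated moves span the matrices on these rows in which the two marked entries of each pair are equal. Condition (6) on these rows reads $p_ad_c=p_{a'}d_{c'}$, which is (P) with $\lambda=p_{a'}/p_a$.

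Different constraints use disjoint rows. Hence (6) is solvable exactly when the constraints have a common solution $d\ne0$.

**The reduction.** Deciding whether a system of quadratic equations with integer coefficients has a real solution is $\exists\mathbb R$-complete [16]. Write each unknown as a difference of two positive unknowns, move negative terms to the other side, and add $1$ to both sides. Introduce unknowns for the intermediate sums and products, building the integers by doubling. In polynomial time, this gives an equivalent system in positive unknowns $z_0=1,z_1,\dots,z_s$, with equations of the forms

$$z_i=z_j,\qquad z_i+z_j=z_l,\qquad z_iz_j=z_l .$$

By making copies, we may assume that the indices in each equation are distinct and that $z_0$ occurs in no product equation.

Create two nonzero columns for each $i$, and denote their entries in $d$ by $u_i$ and $u_i^-$. Impose the following constraints:

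- $u_i+u_i^-=0$ for every $i$;
- $u_i=\lambda u_0$ for every $i\ne0$;
- $u_i+u_j^-=0$ for each equation $z_i=z_j$;
- $u_i+u_j+u_l^-=0$ for each equation $z_i+z_j=z_l$;
- $(u_i,u_l)=\lambda(u_0,u_j)$ for each equation $z_iz_j=z_l$.

Each constraint involving $\lambda$ is of kind (P) and has its own $\lambda>0$. The others are of kind (L).

A positive solution $z$ gives a nonzero $d$, with $u_i=z_i$ and $u_i^-=-z_i$. Conversely, $d\ne0$ forces $u_0\ne0$, and then $z_i=u_i/u_0$ is a positive solution. The instance has polynomial size, and its query is transportable exactly when the quadratic system has no solution. $\square$

### C.2 The dichotomy and the rank test

**Proof of Corollary 2.** Only finitely many diagrams are involved. If $H$ is a disjoint union of cliques, every instance is well gated, and Theorem 2 applies.

Otherwise, $H$ contains an induced path $A-B-C$. Use the two further variables as $X_1$ and $X_2$, and let $X_1\to A$ and $X_2\to C$ be the only directed edges. Let both studies of Section C.1 also set all the remaining variables to $0$. A positive model for this diagram restricts to a positive model for $\mathcal G_0$ with the same data and query. Conversely, a positive model for $\mathcal G_0$ extends to this diagram by independent fair coins. Theorem 3 gives both hardness and membership. $\square$

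**Proof of Proposition 1.** In characteristic zero, the transcendence degree of a family of rational functions equals the rank of its Jacobian. If the rank does not increase, $q$ is therefore algebraic over the field generated by $F$. There is then an identity $\sum_{i\le s}a_i(F)q^i=0$, with polynomials $a_i$ and with $a_s(F(\theta))$ not identically zero. The identity holds in every positive model. Data with $a_s\ne0$ thus admit at most $s$ values of $q$.

If the rank increases, then outside a proper algebraic set both $F$ and $(F,q)$ attain their generic ranks. By the constant rank theorem, the fiber of $F$ through such a point is locally a manifold along which $q$ has nonzero derivative. At a noisy model, Theorem 1 realizes all nearby points of this fiber, which gives an interval of values. $\square$
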